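# Minimax Optimal Exploration with Dual-Power Distortions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of ReMax, a bandit algorithm that explores by maximizing the posterior mean of the best of $M$ virtual draws from its policy. Its objective is a dual-power distortion riskmetric (DRM) and is defined for every real $M>1$. Existing regret bounds need an integer $M$ and diverge as the gaps shrink.

We prove that a maximizer of this DRM is optimistic at all confidence levels at once, with constants that depend on neither the number of arms nor their correlations. This lets us determine exactly when ReMax is minimax optimal. If the posterior variance is multiplied by $v$, the regret with $K$ arms and horizon $T$ is $O(\sqrt{KT})$ if and only if $v\min\{1,2(M-1)\}>1$. The original algorithm, with $v=1$ and integer $M$, lies on the boundary: its regret is $O(\sqrt{KT}\log(eT/K))$, and its worst case on three arms is $\Theta(\sqrt T\log T)$. For $1<M\le 3/2$ and $v=1/(M-1)$, ReMax is minimax optimal and also attains the Lai–Robbins bound on every Gaussian instance. In $d$-dimensional linear bandits we obtain regret $O(d\sqrt T\log T)$.

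## 1 Introduction

Most bandit and reinforcement learning algorithms explore by adding a bonus or by sampling from a posterior. Nishimori et al. [12] proposed a third mechanism, called ReMax. It chooses the policy that maximizes the posterior mean of the best of $M$ independent draws. The objective has the form of the pass@$k$ and max@$k$ criteria used to train language models. It contains no bonus, no clock and no horizon.

In this paper, we treat the ReMax objective as a distorted expectation [18] with the dual-power distortion $h(u)=1-(1-u)^M$. Here $M$ need not be an integer, and the deep reinforcement learning experiments in [12] did best with $M$ between $1.2$ and $1.4$.

Tong et al. [15] gave the first regret analysis, for integer $M$. Their finite-time bound grows like the inverse cube of the smallest gap, and they point out that it cannot be directly converted into a distribution-independent bound. Their asymptotic bound needs all means to be distinct. This leaves open the worst-case regret of ReMax, and whether any version of it is optimal in both the minimax and the asymptotic sense. We answer both questions. Table 1 places the answers next to earlier guarantees.

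**Table 1.** Guarantees for $K$-armed bandits (see Definition 1). The factor $v$ multiplies the posterior variance.

| Algorithm | Worst-case regret | Minimax optimal | Asymptotically optimal |
|---|---|---|---|
| Gaussian Thompson sampling [3, 8] | $\Theta(\sqrt{KT\log K})$ | ✗ | ✓ |
| Ada-UCB [10], $\epsilon$-TS [7] | $O(\sqrt{KT})$ | ✓ | ✓ |
| ReMax, $M=2$, $v=1$ [15] | no gap-free bound | unknown | for distinct means |
| This work, $M>3/2$, $v=1$ | $O(\sqrt{KT}\log(eT/K))$ | ✗ | not studied here |
| This work, $M\ge 3/2$, $v>1$ | $O(\sqrt{KT})$ | ✓ | not claimed |
| This work, $M\le 3/2$, $v=1/(M-1)$ | $O(\sqrt{KT})$ | ✓ | ✓ |

**Our contributions.** First, we prove an optimism theorem for the dual-power DRM. It bounds every upper confidence value of every arm in terms of the mean and the uncertainty of the arms actually played. Second, we characterize the pairs $(M,v)$ for which ReMax is minimax optimal, and find the exact dependence on $T$ for the original algorithm. Third, we identify a range of fractional $M$ in which ReMax is both minimax and asymptotically optimal. Finally, we extend the analysis to linear bandits.

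**Related work.** In [15], the authors take $v=1$ and an integer $M\ge2$. They derive a balance condition for the maximizer and prove a regret bound whose leading term is $\Delta_{\max}\Delta_{\min}^{-3}\sqrt{(M-1)KT\log T}$, up to a logarithm of the smallest gap $\Delta_{\min}$. For distinct means, they bound the asymptotic regret by $M-1$ times the Lai–Robbins constant. They also observe that two tied suboptimal arms can delay the return to an underestimated optimal arm. Our lower bound builds on that observation, and the proof of Theorem 5 uses ideas from their asymptotic analysis.

Other algorithms are known to be both minimax and asymptotically optimal. Those in [6, 7, 10] write a correction into the rule: the confidence level depends on the horizon, as in MOSS [4], or exploration is thinned by a factor $1/K$. In contrast, we show that the ReMax objective produces a MOSS-type correction by itself. For linear bandits, our bound has the order of the optimistic algorithm in [1], whereas the standard bound for linear Thompson sampling is $\tilde O(d^{3/2}\sqrt T)$ [2]. Scaling the posterior variance is a familiar device, used for example in [2] and, for expected improvement, in [16].

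## 2 Problem formulation

There are $K\ge2$ arms with means $\mu_1\ge\dots\ge\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i$. The $n$-th pull of arm $i$ returns $X_{i,n}$.

**(A1)** The $X_{i,n}$ are independent, and $\mathbb E\,e^{\lambda(X_{i,n}-\mu_i)}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

An instance is *Gaussian* if $X_{i,n}\sim N(\mu_i,1)$. Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$. Let $A_t$ be the arm pulled in round $t$, and $N_i(t)$ the number of pulls of arm $i$ before round $t$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

**Definition 1 (Minimax and asymptotic optimality).** An algorithm is *minimax optimal* if there is a constant $C$ such that $R_T\le C\sqrt{KT}$ for all $T\ge K\ge 2$ and all instances satisfying (A1) with means in $[0,1]$. It is *asymptotically optimal* if, on every Gaussian instance,
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{i:\Delta_i>0}\frac{2}{\Delta_i}.$$

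These are the benchmarks set by the lower bounds in [5] and [9].

For a distribution $\pi$ on the arms and $\theta\in\mathbb R^K$, let
$$F(x)=\sum_i\pi_i\mathbf 1\{\theta_i\le x\}$$
be the distribution function of $\theta_A$ when $A\sim\pi$. For real $M>1$, the dual-power DRM of $\theta_A$ is
$$\rho_M(\pi,\theta)=\int_0^\infty\big(1-F(x)^M\big)\,dx-\int_{-\infty}^0F(x)^M\,dx.$$
For integer $M$, this is the expected maximum of $M$ independent copies of $\theta_A$. Given a belief about $\theta$, the ReMax objective is
$$J(\pi)=\mathbb E_\theta\,\rho_M(\pi,\theta).$$
It is continuous and concave on the simplex. Throughout, we write $a=M-1$.

## 3 DRM optimism theorem

This section concerns a single decision. We make one assumption on the belief.

**(A2)** Each $\theta_i$ has the law $N(m_i,\sigma_i^2)$. The dependence between coordinates is arbitrary.

For a standard normal $Z$, define
$$\psi(z)=\mathbb E(Z-z)_+,\qquad I_{ij}=\mathbb E_\theta(\theta_i-\theta_j)_+,\qquad G(y)=\int_{-\infty}^yF(x)^a\,dx.$$
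The random function $G$ is nondecreasing and $1$-Lipschitz.

The first lemma applies the DRM gradient formula ([17], [13, Theorem 1]) on the simplex. For integer $M$, inequality (1) is the balance condition of [15].

**Lemma 1.** *Suppose (A2) holds and $\pi$ maximizes $J$. If $\pi_i>0$, then*
$$\mathbb E_\theta G(\theta_j)\le\mathbb E_\theta G(\theta_i)\quad\text{for every } j.\tag{1}$$
*If $\theta_i,\theta_j$ are independent and $z=(m_j-m_i)/(\sigma_i^2+\sigma_j^2)^{1/2}\ge0$, then*
$$\pi_i^a\le\psi(z)/\psi(-z)\le e^{-z^2/2}.\tag{2}$$

*Proof.* See Appendix B.1. ∎

**Theorem 1 (DRM optimism theorem).** *Suppose (A2) holds and $\pi$ maximizes $J$. Fix $p\in(1,2]$ and put*
$$\bar m=\sum_i\pi_im_i,\qquad s=\Big(\sum_i\pi_i\sigma_i^p\Big)^{1/p},\qquad\beta=\min\{1,pa\}.$$
*There is a constant $C$, depending only on $M$ and $p$, such that for every arm $j$ and every $z\ge0$,*
$$m_j+z\sigma_j\le\bar m+C(1+z)^Ce^{z^2/(2\beta)}\,s.\tag{3}$$
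*If $pa>1$, then also*
$$\mathbb E_\theta(\theta_j-\bar m)_+\le Cs.\tag{4}$$

*Proof.* See Appendix B.2. ∎

Arm $j$ may have probability zero, whereas $s$ involves only arms that are played. An arm with a high confidence value can therefore be ignored only while the played arms remain uncertain.

## 4 DRM-based exploration algorithm

ReMax$(M,v)$ has parameters $M>1$ and $v>0$. It pulls each arm once. In each round $t>K$, it does the following.

1. Form the belief with independent coordinates $\theta_i\sim N\big(\hat\mu_{i,N_i(t)},\,v/N_i(t)\big)$.
2. Choose a maximizer $\pi_t$ of $J$, by any measurable rule.
3. Draw $A_t\sim\pi_t$ with fresh randomness.

The algorithm analyzed in [15] has $v=1$ and integer $M$. As in that work, we assume the maximization is exact.

## 5 Main results

The behavior of the algorithm is governed by
$$\chi=v\min\{1,\,2(M-1)\}.$$
In Theorems 2–4, the constants $c,C>0$ depend only on $M$ and $v$.

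**Theorem 2 (Minimax regret).** *Suppose (A1) holds and $\chi>1$. For all $T\ge K$,*
$$R_T\le C\sqrt{KT}+\sum_i\Delta_i.$$

*Proof.* See Appendix C.2. ∎

**Theorem 3 (Necessity of $\chi>1$).** *Suppose $\chi\le1$. For every sufficiently large $T$, there is a three-armed Gaussian instance with means in $[0,1]$ on which $R_T\ge c\sqrt T\log T$.*

*Proof.* See Appendix C.3. ∎

Thus **ReMax$(M,v)$ is minimax optimal if and only if $\chi>1$.** The original algorithm has $\chi=1$, and the next result shows that Theorem 3 is tight for it.

**Theorem 4 (Unscaled posterior).** *Suppose (A1) holds, the means lie in $[0,1]$, $M>3/2$ and $v=1$. For all $T\ge K$,*
$$R_T\le C\sqrt{KT}\log(eT/K).$$

*Proof.* See Appendix C.4. ∎

**Theorem 5 (Asymptotic regret).** *Suppose (A1) holds and $\chi\ge2$. On every instance, including those with tied means,*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le v(M-1)\sum_{i:\Delta_i>0}\frac2{\Delta_i}.$$

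*Proof.* See Appendix C.5. ∎

If $1<M\le3/2$ and $v=1/(M-1)$, then $\chi=2$ and $v(M-1)=1$. **For these parameters, ReMax is both minimax and asymptotically optimal.** One example is $M=3/2$ with $v=2$.

Theorem 1 allows correlated beliefs, so it also applies to linear bandits. In round $t$, the learner receives a finite subset of the unit ball of $\mathbb R^d$ and picks $A_t$ from it. It observes $\langle A_t,w\rangle$ plus conditionally $1$-sub-Gaussian noise, where $\|w\|\le1$. Regret is measured against the best action of each round. Let $V_t=I+\sum_{u<t}A_uA_u^\top$, let $\hat w_t$ be the corresponding ridge estimate, and put
$$b=1+\sqrt{2\log T+d\log(1+T/d)}.$$

**Theorem 6 (Linear bandits).** *Let $M>1$ and $T\ge2$. ReMax with the belief $\theta_x=\langle x,\tilde w\rangle$, where $\tilde w\sim N(\hat w_t,b^2V_t^{-1})$, has regret at most $Cd\sqrt T\log T$. The constant $C$ depends only on $M$.*

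*Proof.* See Appendix C.6. ∎

## 6 Conclusions

We showed that maximizing a dual-power DRM under a Gaussian belief gives optimism at every confidence level. This yields an exact criterion for the minimax optimality of ReMax, and a range of fractional $M$ in which it is also asymptotically optimal. We have not optimized the constants or treated approximate maximization. For $v=1$, our bounds match on three arms, and the exact joint dependence on $K$ and $T$ remains open.

## Organization of the appendices

Appendix A collects standard inequalities. Appendix B proves Lemma 1 and Theorem 1. Appendix C proves the regret bounds. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $M$, $v$ and $p$.

## A Standard inequalities

Let $\phi$ be the standard normal density and $\bar\Phi$ its upper tail. The function $\psi(z)=\int_0^\infty x\phi(x+z)\,dx$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$, with $\psi(z)\ge-z$ and $\psi(0)<1/2$. For $z,k\ge0$,
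$$\psi(z+k)\le e^{-k^2/2}\psi(z),\qquad\psi(z)\asymp\frac{e^{-z^2/2}}{(1+z)^2},\qquad\bar\Phi(z)\asymp\frac{e^{-z^2/2}}{1+z},\tag{5}$$
with absolute implied constants. Also, $e^{z^2/2}\bar\Phi(z)$ is decreasing. If $X\sim N(m,\sigma^2)$, then $\mathbb E(X-x)_+=\sigma\psi((x-m)/\sigma)$, which is nondecreasing in $m$ and in $\sigma$.

Under (A1), fix an arm $i$ and let $S_n=n(\mu_i-\hat\mu_{i,n})$. For every $\lambda$, the process $e^{\lambda S_n-n\lambda^2/2}$ is a supermartingale. Ville's inequality says that a nonnegative supermartingale with initial value $Q_0$ ever reaches $u$ with probability at most $Q_0/u$. In particular, for either sign and $u\ge0$,
$$\mathbb P\Big(\max_{n\le N}\pm S_n\ge u\Big)\le e^{-u^2/(2N)}.\tag{6}$$

## B Proofs of the claims in Section 3

All expectations in this appendix are over $\theta$.

### B.1 Proof of Lemma 1

Move mass $u\in[0,\pi_i]$ from arm $i$ to arm $j$. This adds $u(\mathbf 1\{\theta_j\le x\}-\mathbf 1\{\theta_i\le x\})$ to $F(x)$. The derivative of $\rho_M$ at $u=0$ is
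$$-M\int F(x)^a\big(\mathbf 1\{\theta_j\le x\}-\mathbf 1\{\theta_i\le x\}\big)dx=M\big(G(\theta_j)-G(\theta_i)\big).$$
The difference quotients are bounded by $M|\theta_i-\theta_j|$. Dominated convergence and the optimality of $\pi$ give (1).

For (2), we may assume $\pi_i>0$. Since $F\le1$ everywhere and $F\ge\pi_i$ on $[\theta_i,\infty)$,
$$G(\theta_j)-G(\theta_i)\ge\pi_i^a(\theta_j-\theta_i)_+-(\theta_i-\theta_j)_+.$$
By (1), $\pi_i^a\le I_{ij}/I_{ji}=\psi(z)/\psi(-z)$. Finally, $\psi(z)\le e^{-z^2/2}\psi(0)\le e^{-z^2/2}\psi(-z)$. ∎

### B.2 Proof of Theorem 1

It suffices to prove the claims with $s$ replaced by any positive upper bound on it. A common shift and a positive rescaling of $\theta$ preserve the maximizers of $J$. We may therefore assume that $\sum_i\pi_i\sigma_i^p\le1$ and that $0$ is a median of $m_A$ for $A\sim\pi$, and prove the claims with $s=1$.

By Markov's inequality, $\pi\{i:\sigma_i>4\}\le1/4$. Hence some arm $k$ has $m_k\ge0$ and $\sigma_k\le4$, and the set
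$$L=\{i:\pi_i>0,\ m_i\le0,\ \sigma_i\le4\}$$
has $\pi(L)\ge1/4$.

**Step 1: little mass lies far below the median.** Fix $y>0$ and suppose that $q=q(y):=\pi\{i:m_i\le-y\}$ is positive. Put $r=4q^{-1/p}\ge4$. By Markov's inequality, the set
$$B=\{i:\pi_i>0,\ m_i\le-y,\ \sigma_i\le r\}$$
has $\pi(B)\ge q/2$.

The variable $X=\pi(B)^{-1}\sum_{i\in B}\pi_i\mathbf 1\{\theta_i\le m_i\}$ lies in $[0,1]$ and has mean at least $1/2$. Thus $\mathbb EX^a\ge2^{-\max\{1,a\}}$. For $x\ge-y$ we have $F(x)\ge\pi(B)X$, so $\mathbb EF(x)^a\ge cq^a$.

Take any $i\in B$. Since $G$ is nondecreasing and $1$-Lipschitz,
$$G(\theta_k)-G(\theta_i)\ge\int_{-2y/3}^{-y/3}F(x)^a\,dx-(-y/3-\theta_k)_+-(\theta_i+2y/3)_+.$$
Taking expectations and using (1) gives $c\,yq^a\le2r\psi(y/(3r))$. With $u=y/(3r)$, this implies $c\,uq^a\le e^{-u^2/2}$. Hence $u\le C\sqrt{\log(e/q)}$, and since $p\le2$,
$$q\le Cy^{-p}\log(e/q).$$
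For $y\ge1$, either $q\le y^{-p}$ or $\log(e/q)\le2\log(ey)$. In both cases $q(y)\le Cy^{-p}\log(ey)$. Because $p>1$,
$$\bar m\ge-\int_0^\infty q(y)\,dy\ge-C.\tag{7}$$

Another application of Markov's inequality gives $\mathbb EF(-y)\le q(y/2)+(2/y)^p\,\mathbb E|Z|^p$. Put $a'=\min\{a,1\}$. Since $F^a\le F^{a'}$, Jensen's inequality yields
$$\mathbb EF(-y)^a\le C(1+y)^{-pa'}\log(e+y),\qquad y\ge0.\tag{8}$$

**Step 2: an inequality for every arm.** Let $X_L(x)=\pi(L)^{-1}\sum_{i\in L}\pi_i\mathbf 1\{\theta_i\le x\}$. Each $i\in L$ satisfies $\mathbb E(\theta_i)_+\le2$, so $\mathbb E\int_0^\infty(1-X_L)\,dx\le2$. Also,
$$F^a\ge4^{-a}X_L^a\ge4^{-a}\big(1-M(1-X_L)\big).$$
Therefore, for any arm $j$,
$$G(\theta_j)-G(0)\ge4^{-a}\Big((\theta_j)_+-M\int_0^\infty(1-X_L)\,dx\Big)-\int_0^{(-\theta_j)_+}F(-y)^a\,dy.$$
Applying (1) with some $i\in L$ gives $\mathbb EG(\theta_j)\le\mathbb EG(\theta_i)\le\mathbb EG(0)+2$. We conclude that
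$$\mathbb E(\theta_j)_+\le C+4^a\,\mathbb E\int_0^{(-\theta_j)_+}F(-y)^a\,dy.\tag{9}$$

Put $D=m_j+z\sigma_j$. By (7), inequality (3) follows once we show $D\le C(1+z)^Ce^{z^2/(2\beta)}$, and for this we may assume $D>0$. Writing $\theta_j=D+\sigma_j(Z-z)$ and restricting to $Z>z$ gives
$$\mathbb E(\theta_j)_+\ge\sigma_j\psi(z)+D\bar\Phi(z).\tag{10}$$

**Step 3: the case $pa>1$.** Here $pa'>1$, so the right side of (8) is integrable. Then (9) gives $\mathbb E(\theta_j)_+\le C$, which with (7) proves (4). By (10) and (5), $D\le C(1+z)e^{z^2/2}$, which proves (3).

**Step 4: the case $pa\le1$.** Here $a<1$ and $\beta=pa$. Put $Y=(2z+3)\sigma_j$ and $Q=e+Y$. Since $m_j>-z\sigma_j$,
$$\mathbb E(-\theta_j-Y)_+\le\sigma_j\psi(z+3)\le\sigma_j\psi(z)/8.$$
Split the integral in (9) at $Y$. Use (8) below $Y$ and $F\le1$ above it. With (10) and $4^a\le4$, we obtain
$$\tfrac12\sigma_j\psi(z)+D\bar\Phi(z)\le CQ^{1-\beta}\log^2Q.\tag{11}$$

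If $Y\ge1$, then $\sigma_j\ge cQ/(1+z)$, so (11) and (5) give
$$Q^\beta\le C(1+z)^3e^{z^2/2}\log^2Q.$$
This inequality also holds when $Y<1$, since $Q$ is then bounded. Using $\log^2Q\le CQ^{\beta/2}$, we get $\log Q\le C(1+z)^2$. Substituting back gives $Q^\beta\le C(1+z)^7e^{z^2/2}$. Now (11) yields
$$D\le C(1+z)e^{z^2/2}\,Q^{1-\beta}\log^2Q\le C(1+z)^Ce^{z^2/(2\beta)}.\qquad∎$$

## C Proofs of the claims in Section 5

### C.1 Counting rounds

Sums over $t$ run from $K+1$ to $T$. Within a round we write $\pi_i$, $m_i$ and $N_i$ without the index $t$. The quantities $\bar m_t$ and $s_t$ are those of Theorem 1. Put
$$r_t=\sum_i\pi_i\Delta_i,\qquad e_t=\sum_i\pi_i|m_i-\mu_i|.$$
Then
$$R_T=\sum_i\Delta_i+\mathbb E\sum_tr_t,\qquad r_t\le\mu_1-\bar m_t+e_t.\tag{12}$$

Let $\mathcal X=(X_{i,n})$ be the whole reward table [11, Section 4.6]. Given $\mathcal X$ and the past actions, $A_t$ has law $\pi_t$. Each pair $(i,n)$ equals $(A_t,N_{A_t}(t))$ at most once. So for every nonnegative function $f$ determined by $\mathcal X$,
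$$\mathbb E\Big[\sum_t\sum_i\pi_if(i,N_i)\,\Big|\,\mathcal X\Big]\le\sum_i\sum_{n\ge1}f(i,n).\tag{13}$$

Let $\varepsilon=\sqrt{K/T}$. Let $\tilde s_t$ be the smallest number $2^k\varepsilon$, with $k\in\{0,1,\dots\}$, that is at least $s_t$.

**Lemma 2.** *We have $\mathbb E\sum_te_t\le5\sqrt{KT}$. Moreover, let $1<p<2$, and let $H(s)\ge0$ be determined by $\mathcal X$, with $\mathbb EH(s)\le\Lambda s$ for every $s\ge\varepsilon$. Then*
$$\mathbb E\sum_tH(\tilde s_t)\le C\Lambda\sqrt{KT}.$$

*Proof.* Apply (13) to $f(i,n)=(|\hat\mu_{i,n}-\mu_i|-\varepsilon)_+$. This gives
$$\mathbb E\sum_te_t\le T\varepsilon+K\int_\varepsilon^\infty\sum_{n\ge1}2e^{-nx^2/2}\,dx\le T\varepsilon+4K/\varepsilon=5\sqrt{KT}.$$

Next, $n^{-p/2}\le\varepsilon^p+n^{-p/2}\mathbf 1\{n\le\varepsilon^{-2}\}$. Since $p<2$, (13) gives
$$\mathbb E\Big[\sum_ts_t^p\,\Big|\,\mathcal X\Big]\le C(T\varepsilon^p+K\varepsilon^{p-2})\le CT\varepsilon^p.$$
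Given $\mathcal X$, the expected number of rounds with $\tilde s_t=2^k\varepsilon$ is therefore at most $CT2^{-kp}$. Multiply by $H(2^k\varepsilon)$, take expectations and sum over $k$. The result is at most $C\Lambda T\varepsilon\sum_k2^{k(1-p)}$, and the series converges because $p>1$. ∎

### C.2 Proof of Theorem 2

Since $\chi>1$, we can choose $p\in(1,2)$ with $v\beta>1$. Fix $\kappa\in(1/\beta,v)$ and $\alpha\in(1,v/\kappa)$. By (3), for every $s\ge s_t$ and $z\ge0$,
$$m_1+z\sigma_1\le\bar m_t+Ce^{\kappa z^2/2}s.$$
Put $n=N_1$ and $\ell=\log_+(1/(ns^2))$, and take $z=\sqrt{\ell/\kappa}$. Then
$$m_1+\sqrt{v\ell/(\kappa n)}\le\bar m_t+Ce^{\ell/2}s.$$
If $\ell$ exceeds a large enough constant, the last term equals $C/\sqrt n$ and is at most $(\sqrt{v/\kappa}-\sqrt\alpha)\sqrt{\ell/n}$. Otherwise it is at most $Cs$. In both cases,
$$m_1+\sqrt{\frac\alpha n\log_+\frac1{ns^2}}\le\bar m_t+Cs.$$
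The left side is a MOSS index [4], with $s^2$ in place of $K/T$. Define
$$Y(s)=\sup_{n\ge1}\Big(\mu_1-\hat\mu_{1,n}-\sqrt{\frac\alpha n\log_+\frac1{ns^2}}\Big)_+.$$
We have shown that $\mu_1-\bar m_t\le Y(\tilde s_t)+C\tilde s_t$.

We bound $\mathbb EY(s)$ by peeling, as in [4]. Fix $\gamma\in(1,\alpha)$ and put $w_k=\gamma^{(k+1)/2}s$ and $\ell_k=\log_+(w_k^{-2})$. If the term with index $n\in[\gamma^k,\gamma^{k+1})$ exceeds $x>0$, then $S_n\ge\gamma^kx+\sqrt{\alpha\gamma^k\ell_k}$. By (6), this happens for some such $n$ with probability at most
$$e^{-\gamma^{k-1}x^2/2}\min\{1,w_k^{\alpha/\gamma}\}.$$
Integrating over $x$ and summing over $k$ gives
$$\mathbb EY(s)\le Cs\sum_{k\ge0}\min\{w_k^{-1},w_k^{\alpha/\gamma-1}\}\le Cs,$$
because $(w_k)$ is geometric and $\alpha/\gamma>1$. The theorem follows from (12) and Lemma 2 with $H(s)=Y(s)+Cs$. ∎

### C.3 Proof of Theorem 3

We choose constants in the following order: $B_0$ large, $\Gamma\ge\max\{2,8B_0\}$ large, and $c_2>0$ small. We then take $T$ large. Define $\zeta>0$, $n_0$ and $n_1$ by
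$$\psi(\zeta)/\zeta=c_2T^{-1/2},\qquad n_0=\lfloor\zeta^2/\Gamma^2\rfloor,\qquad n_1=\lceil\zeta^8\rceil.$$
By (5), $\zeta^2\sim\log T$. The instance has means $(\Delta,0,0)$, where $\Delta=\zeta^{-2}$.

**Step 1: the tied arms.** Put $b_n^2=\big(B_0^2+\frac v{64}\log(T/n)\big)/n$, which decreases in $n$. Let $\mathcal E$ be the event that $|\hat\mu_{i,n}|\le\min\{B_0,b_n\}$ for $i=2,3$ and all $n\le T$. Apply (6) on the blocks $T2^{-k-1}<n\le T2^{-k}$. For large $B_0$,
$$\mathbb P(\mathcal E^c)\le4\sum_{n\ge1}e^{-nB_0^2/2}+4\sum_{k\ge0}e^{-B_0^2/4}\,2^{-vk/256}\le\tfrac12.$$
On $\mathcal E$, let $\{j,k\}=\{2,3\}$ and $u=\min\{N_2,N_3\}$. Since $\psi(z)\ge ce^{-z^2}$ for $z\ge0$,
$$I_{jk}\ge\sqrt{v/u}\;\psi\big(2b_u\sqrt{u/v}\big)\ge c_1u^{-1/2}(u/T)^{1/16}\ge c_1T^{-1/2},\tag{14}$$
where $c_1$ depends only on $B_0$ and $v$.

**Step 2: underestimation of arm 1.** Let $\mathcal F$ be the event that $\hat\mu_{1,n}\le-\zeta/\sqrt n$ for some $n\in[n_0,2n_0]$. Put $W_n=\sqrt n(\Delta-\hat\mu_{1,n})\sim N(0,1)$ and $\zeta'=\zeta+1/\zeta$. In this range $\Delta\sqrt n\le1/\zeta$, so $W_n\ge\zeta'$ implies $\mathcal F$.

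For $n$ and $n+k$ in this range, the correlation $\varrho$ of $W_n$ and $W_{n+k}$ satisfies
$$\frac{1-\varrho}{1+\varrho}\ge\frac{1-\varrho^2}4=\frac k{4(n+k)}\ge\frac k{8n_0}.$$
Considering $W_n+W_{n+k}$ and using the monotonicity of $e^{z^2/2}\bar\Phi(z)$, we get
$$\mathbb P(W_n\ge\zeta',\,W_{n+k}\ge\zeta')\le\bar\Phi\Big(\zeta'\sqrt{\tfrac2{1+\varrho}}\Big)\le\bar\Phi(\zeta')\,e^{-\Gamma^2k/16}.$$
For large $\Gamma$, Bonferroni's inequality and (5) give
$$\mathbb P(\mathcal F)\ge\tfrac12n_0\bar\Phi(\zeta')\ge c\,\zeta^3\psi(\zeta)\ge c\,\zeta^4T^{-1/2}.\tag{15}$$

**Step 3: arm 1 is abandoned.** Fix a table in $\mathcal E\cap\mathcal F$, and an $n$ as in the definition of $\mathcal F$. The conditional probability that arm 1 is pulled more than $n$ times is
$$\Sigma=\mathbb E\Big[\sum_t\pi_1\mathbf 1\{N_1=n\}\,\Big|\,\mathcal X\Big].$$
We show that $\Sigma\le1/2$.

Consider a round with $N_1=n$. Label the tied arms $j,k$ so that $\pi_k\ge\pi_j$. Since $\zeta/\sqrt n\ge\Gamma/\sqrt2\ge4B_0$, we have $m_k-m_1\ge\frac34\zeta/\sqrt n$. By (2),
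$$\pi_1\le\exp\Big(-\frac{\zeta^2}{8av}\min\{1,N_k/n\}\Big)\le e^{-\zeta^2/(8av)}+e^{-\Gamma^2N_k/(16av)}.\tag{16}$$
For large $\Gamma$ and $T$, this gives $\pi_1\le1/2$ and hence $\pi_k\ge1/4$. Multiply the right side of (16) by $4\pi_k\ge1$ and apply (13). The rounds with $N_k\le n_1$ then contribute to $\Sigma$ at most
$$8\Big(n_1e^{-\zeta^2/(8av)}+\sum_{u\ge1}e^{-\Gamma^2u/(16av)}\Big)\le\tfrac14.$$

It remains to treat the rounds with $N_k>n_1$. Any tied arm $i$ with $N_i>n_1$ has $|m_i|\le\zeta^{-3}$. Since $n\le\zeta^2$,
$$g_i:=\frac{m_i-m_1}{\sqrt{1/n+1/N_i}}\ge\frac{\zeta-\zeta^{-2}}{\sqrt{1+\zeta^{-6}}}\ge\zeta-\frac1\zeta.\tag{17}$$

*Case $v>1$.* Here $\chi\le1$ forces $a<1/2$ and $2av\le1$. Apply (2) with $z=g_k/\sqrt v$, and use $\psi(-z)\ge z$. By (5) and (17),
$$\pi_1\le Ce^{-g_k^2/(2av)}g_k^{-3/a}\le Ce^{-\zeta^2}\zeta^{-6}\le Cc_2^2/T.$$
Here $C$ does not depend on $c_2$. For small $c_2$, these rounds contribute at most $1/4$.

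*Case $v\le1$.* By (5) and (17), for small $c_2$, every tied arm $i$ with $N_i>n_1$ satisfies
$$I_{1i}\le\sqrt{2/n}\;\psi(\zeta-1/\zeta)\le C\Gamma c_2T^{-1/2}\le\tfrac13\,4^{-a}c_1T^{-1/2}.\tag{18}$$
Suppose $\pi_1>0$. We have $G(\theta_j)\ge\pi_k^a(\theta_j-\theta_k)_+$. For $x<\theta_1$, we also have $F(x)^a\le\mathbf 1\{\theta_k\le x\}+\pi_j^a\mathbf 1\{\theta_j\le x\}$. Thus (1) gives
$$4^{-a}I_{jk}\le I_{1k}+\pi_j^aI_{1j}.$$
If $N_j>n_1$, this contradicts (14) and (18). So $N_j\le n_1$. Since $m_1<m_j$ and both variances are at most $1$, we have $I_{1j}\le1$. The same inequalities then give
$$\pi_j^a\ge cI_{jk}\ge c\,n_1^{-1/2}T^{-1/16}.$$
On the other hand, the first bound in (16) gives $\pi_1^a\le e^{-\zeta^2/8}=T^{-1/8+o(1)}$. Hence, for large $T$,
$$\pi_1\le T^{-1/(20a)}\,\pi_j\mathbf 1\{N_j\le n_1\}.$$
By (13), these rounds contribute at most $2n_1T^{-1/(20a)}\le1/4$.

**Step 4: conclusion.** The events $\mathcal E$ and $\mathcal F$ are independent. With probability at least $\mathbb P(\mathcal F)/4$, arm 1 is therefore pulled at most $2n_0\le T/2$ times. By (15),
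$$R_T\ge\frac{\Delta T}{2}\cdot\frac{\mathbb P(\mathcal F)}4\ge c\,\zeta^2\sqrt T\ge c\sqrt T\log T.\qquad∎$$

### C.4 Proof of Theorem 4

For $\delta>0$, define $\zeta_n$ by $\psi(\zeta_n)=\delta\sqrt n$, and put
$$Y_j(\delta)=\sup_{n\ge1}\big(\mu_j-\hat\mu_{j,n}-\zeta_n/\sqrt n\big)_+,\qquad\ell(x)=\log(e+x/\delta).$$
We bound the tail of $Y_j(\delta)$ by the method of mixtures [14].

**Lemma 3.** *For all $x>0$, $\ \mathbb P(Y_j(\delta)>x)\le C\delta\,\ell(x)/x$.*

*Proof.* We may assume $x\ge2\delta$. If $Y_j(\delta)>x$, then $S_n\ge nx+\zeta_n\sqrt n$ for some $n$.

First consider indices with $\zeta_n<0$. They satisfy $n\ge\psi(0)^2/\delta^2$ and $\zeta_n\ge-\delta\sqrt n$, so $S_n\ge nx/2$. Ville's inequality with $\lambda=x/2$ bounds the probability of such a crossing by $e^{-cx^2/\delta^2}\le C\delta/x$.

For the remaining indices, use the supermartingale
$$Q_n=\int_0^\infty e^{\lambda S_n-n\lambda^2/2}f(\lambda)\,d\lambda,\qquad f(\lambda)=\big(x+\lambda/\ell(\lambda)\big)^{-2}.$$
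Put $\lambda_0=x\ell(x)$, so that $\ell(\lambda_0)\le2\ell(x)$. Then
$$Q_0\le\frac{\lambda_0}{x^2}+\int_{\lambda_0}^\infty\frac{\ell(\lambda)^2}{\lambda^2}\,d\lambda\le\frac{C\ell(x)}x.$$

Suppose the crossing occurs at an index $n$ with $\zeta=\zeta_n\ge0$, and put $y=x\sqrt n$. Restrict the integral to $\lambda\sqrt n\in[y+\zeta+1,\,y+\zeta+2]$. On this interval, $\lambda S_n-n\lambda^2/2\ge(y+\zeta)^2/2-2$. Also $\lambda/\delta\ge1/\psi(\zeta)\ge e^{\zeta^2/2}$, so $\ell(\lambda)\ge c(1+\zeta)^2$ and
$$f(\lambda)\ge\frac{c\,n(1+\zeta)^2}{(1+y+y\zeta)^2}.$$
By (5), $(1+\zeta)^2e^{\zeta^2/2}\ge c/(\delta\sqrt n)$. The interval has length $n^{-1/2}$, so
$$Q_n\ge\frac c\delta\cdot\frac{e^{y\zeta+y^2/2}}{(1+y+y\zeta)^2}\ge\frac c\delta.$$
Ville's inequality completes the proof. ∎

We now prove the theorem. Since $a>1/2$, we can choose $p\in(1,2)$ with $pa>1$. Let $C_0\ge1$ be a valid constant in (4), and put $\delta=C_0\tilde s_t$. With $n=N_j$, inequality (4) gives $\psi(\sqrt n(\bar m_t-m_j))\le\delta\sqrt n$, that is, $\bar m_t\ge m_j+\zeta_n/\sqrt n$. Hence
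$$\mu_j-\bar m_t\le Y_j(\delta)\quad\text{for every } j.$$

If $\pi_1\ge1/2$, then $|m_1-\mu_1|\le2e_t$. Also $m_1-\bar m_t\le\delta$, by (4) and Jensen's inequality. So $r_t\le3e_t+\delta$.

If $\pi_1<1/2$, then $r_t\ge\Delta_2/2$. In this case either $r_t\le2e_t$ or, by (12),
$$\Delta_2/4\le r_t/2<\mu_1-\bar m_t\le\min\{Y_1(\delta),\,\Delta_2+Y_2(\delta)\}.$$

In all cases $r_t\le3e_t+H(\tilde s_t)$, where, with $\delta=C_0s$,
$$H(s)=\delta+2\Delta_2\mathbf 1\{Y_1(\delta)>\Delta_2/4\}+2\min\{Y_1(\delta),Y_2(\delta)\}.$$
For fixed $\delta$, the variables $Y_1(\delta)$ and $Y_2(\delta)$ are independent. Lemma 3 gives
$$\mathbb E\min\{Y_1(\delta),Y_2(\delta)\}\le\int_0^\infty\min\{1,C\delta\ell(x)/x\}^2\,dx\le C\delta.$$
Since $\Delta_2\le1$, it also gives $\Delta_2\,\mathbb P(Y_1(\delta)>\Delta_2/4)\le C\delta\log(e+1/\delta)$. Thus $\mathbb EH(s)\le Cs\log(eT/K)$ for $s\ge\varepsilon$. The theorem follows from (12) and Lemma 2. ∎

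### C.5 Proof of Theorem 5

Here the constants may also depend on the instance and on a parameter $\eta$, but not on $T$. Fix a suboptimal arm $i$ and $0<\eta<\min\{1,\Delta_i/3\}$. Take $p=2$, so that $v\beta=\chi\ge2$. In each round, let $k$ be an arm of largest probability. Call the round *bad* if $m_k<\mu_1-2\eta$.

**Step 1: the expected number of bad rounds is bounded.** Let
$$U=\sup_{n\ge1}\sqrt n\,(\mu_1-\eta-\hat\mu_{1,n})_+.$$
For $u>0$,
$$\mathbb P(U>u)\le\sum_{n\ge1}e^{-(u+\eta\sqrt n)^2/2}\le Ce^{-u^2/2-\eta u}.\tag{19}$$
Apply (3) to arm 1 with $z=U/\sqrt v$. This gives
$$\mu_1-\eta\le\bar m_t+C(1+U)^Ce^{U^2/4}s_t.$$
With $z=0$, (3) gives $m_j\le\bar m_t+Cs_t$ for every $j$. Since $\sum_j\pi_j(m_j-\bar m_t)=0$ and $\pi_k\ge1/K$, it follows that $m_k\ge\bar m_t-CKs_t$. Every bad round therefore satisfies
$$s_t^2\ge\delta:=c(1+U)^{-C}e^{-U^2/2}.$$

Arms with $N_j>2v/\delta$ contribute at most $\delta/2$ to $s_t^2$. In a bad round, the other arms thus contribute at least $\delta/2$. Apply (13) to $f(j,n)=(v/n)\mathbf 1\{n\le2v/\delta\}$. Given $\mathcal X$, the expected number of bad rounds is at most
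$$\frac{2Kv}\delta\Big(1+\log_+\frac{2v}\delta\Big)\le C(1+U)^Ce^{U^2/2}.$$
This has finite mean, because of the factor $e^{-\eta u}$ in (19). The same cancellation is used in [15].

**Step 2: the remaining rounds.** The expected number of pulls of arm $i$ with $m_i>\mu_i+\eta$ is at most $\sum_ne^{-n\eta^2/2}\le2/\eta^2$. Consider a round that is not bad and has $m_i\le\mu_i+\eta$. Then $m_k-m_i\ge g:=\Delta_i-3\eta$. Moreover,
$$(1/N_i+1/N_k)^{-1}\ge\min\{(1-\eta)N_i,\ \eta N_k\}.$$
Put $L_T=2av\log T/((1-\eta)g^2)$. If $N_i\ge L_T$, then (2) gives
$$\pi_i\le\frac1T+e^{-cN_k}\le\frac1T+K\sum_j\pi_je^{-cN_j}.$$
By (13), the sum of the right side over $t$ has bounded expectation.

Altogether, $\mathbb EN_i(T+1)\le L_T+C$. Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. This gives $\limsup_T\mathbb EN_i(T+1)/\log T\le2av/\Delta_i^2$. Multiplying by $\Delta_i$ and summing over the suboptimal arms proves the theorem. ∎

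### C.6 Proof of Theorem 6

We use two results from [1, Theorem 2 and Lemmas 10–11]. First, with probability at least $1-1/T$, we have $\|\hat w_t-w\|_{V_t}\le b$ for all $t\le T$. Second, we always have
$$\sum_{t\le T}\|A_t\|_{V_t^{-1}}^2\le2d\log(1+T/d).$$

The belief satisfies (A2) with $m_x=\langle x,\hat w_t\rangle$ and $\sigma_x=b\|x\|_{V_t^{-1}}$. On the first event, $|\langle x,w\rangle-m_x|\le\sigma_x$ for every action $x$. Let $x^*$ be the best action of round $t$, and apply (3) with $p=2$ and $z=1$. Then
$$\langle x^*,w\rangle-\sum_x\pi_x\langle x,w\rangle\le m_{x^*}+\sigma_{x^*}-\bar m_t+\sum_x\pi_x\sigma_x\le Cs_t.$$
The regret of any round is at most $2$, and $\mathbb Es_t^2=b^2\,\mathbb E\|A_t\|^2_{V_t^{-1}}$. By the Cauchy–Schwarz inequality,
$$R_T\le2+C\Big(T\sum_{t\le T}\mathbb Es_t^2\Big)^{1/2}\le2+Cb\sqrt{2Td\log(1+T/d)}\le Cd\sqrt T\log T.\qquad∎$$
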